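# Existence of consistent drift estimators for time inhomogeneous diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $n$-dimensional process given by the SDE $dX_t=(f(t,X_t)+F(t,X_t)\theta)\,dt+\sigma(t,X_t)\,dB_t$, $t\in[0,T)$, where $T\in(0,\infty]$ and $\theta$ ranges over a $\sigma$-compact subset of $\mathbb R^d$. We assume the usual Lipschitz and growth conditions, a nondegenerate $\sigma$, and transition probabilities equivalent to Lebesgue measure. Nothing is assumed about the coefficients as $t\uparrow T$. We prove that $\theta$ can be estimated consistently from one trajectory if and only if the laws *conditioned on the tail $\sigma$-field* can be chosen mutually singular for distinct values of $\theta$. A strongly consistent estimator then exists as well. When the tail is trivial, divergence of the observed information in each direction is therefore sufficient, even though the maximum likelihood estimator may be inconsistent.

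We then turn the criterion into an explicit integral test for the Hull–White model $dX_t=(\alpha b(t)X_t+\beta h(t))\,dt+\sigma(t)\,dB_t$, $X_0=0$. The test is complete if $\int_0^T\sigma^2=\infty$, and needs one further integral condition otherwise. For example, if $b=\sigma=1$ and $T=\infty$, then $(\alpha,\beta)\in\mathbb R^2$ has a consistent estimator exactly when $h(t)-ce^{at}$ is square integrable for no $c\in\mathbb R$ and $a>0$.

## 1 Introduction

Barczy and Pap [2] studied the maximum likelihood estimator (MLE) of $\alpha$ in the SDE $dY_t=\alpha b(t)a(Y_t)\,dt+\sigma(t)\,dB_t$, $t\in[0,T)$, with general functions $b$ and $\sigma$. For $a(x)=x$ they gave conditions for normal, Cauchy and Dickey–Fuller limits. They also showed that the MLE is strongly consistent when the observed information diverges [2, Theorem 3.4]. This divergence is equivalent to singularity of the laws for distinct parameter values, so it settles when a single drift parameter can be estimated.

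With two or more parameters the situation is different. For deterministic regressors it is enough that the smallest eigenvalue $\lambda_{\min}$ of the information matrix diverges, see Lai, Robbins and Wei [13] and Dzhaparidze and Spreij [7]. For random regressors, Anderson and Taylor [1] required in addition that $\lambda_{\max}/\lambda_{\min}$ be bounded. Lai and Wei [14] weakened this to $\log\lambda_{\max}=o(\lambda_{\min})$, and showed that least squares can fail without that condition. Refinements were given by Wei [25] and by Whitehouse, Wu and Ramdas [26]. Sternby [24] needs no such condition for Gaussian noise, but excludes an unspecified null set of parameters. For vector autoregressions with a repeated explosive root, least squares can be inconsistent, see Phillips and Magdalinos [21] and Sarkar and Rakhlin [22].

These results concern one particular estimator. They do not decide whether a given model admits *any* consistent estimator. We answer this question for the SDE

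$$
dX_t=\big(f(t,X_t)+F(t,X_t)\theta\big)\,dt+\sigma(t,X_t)\,dB_t,\quad t\in[0,T),\qquad X_0=x_0\in\mathbb R^n, \tag{1.1}
$$

under the regularity and nondegeneracy conditions (A1) and (A2) of Section 2, for any $\sigma$-compact parameter set.

For general families of measures, pairwise singularity does not imply that the parameter can be recovered, see Mauldin, Preiss and von Weizsäcker [20]. The implication already fails when a level term is added to the linear equation of [2]. Let $P_{\alpha,\beta}$ be the law of

$$
dX_t=(\alpha X_t+\beta e^t)\,dt+dB_t,\quad t\ge0,\qquad X_0=0 .
$$

These laws are pairwise singular, and the Fisher information diverges in every direction. Nevertheless,

$$
P_{1,0}=\int P_{-1,\beta}\;\mathcal N(0,2)(d\beta). \tag{1.2}
$$

Indeed, both sides are centered Gaussian, and for $s\le t$ their covariances are $e^t\sinh s$ and $2\sinh s\sinh t+e^{-t}\sinh s$, which agree. An estimator of $\alpha$ that is consistent at all points $(-1,\beta)$ therefore tends to $-1$ under $P_{1,0}$.

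The measures on the right of (1.2) arise by conditioning $P_{1,0}$ on the tail $\sigma$-field. We show that such conditioning accounts for every failure of consistent estimation in (1.1).

In Section 2 we prove that, under any prior, the trajectory determines the tail-conditioned law up to equivalence (Theorem 2.1). In Section 3 we deduce our main result, Theorem 3.1: a consistent estimator exists if and only if the tail-conditioned laws have pairwise singular versions. For trivial or purely atomic tails this gives the same criterion as for one parameter, with no eigenvalue condition (Corollaries 3.2 and 3.3).

Section 4 treats the Hull–White model under the integral condition (4.2), which is necessary for consistency when $\int_0^T\sigma^2=\infty$. The only remaining obstruction to estimating $\alpha$ is an explicit resonance (Theorem 4.1). We also give a model in which the MLE is not even weakly consistent, while a strongly consistent estimator exists. Our estimators come from a minimax argument, and we obtain no rates.

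Several ingredients are classical. The decomposition into tail-conditioned laws and its statistical meaning are developed by Dynkin [8] and Lauritzen [15]. Conditioning on a skeleton to produce independent observations is Besag's coding device [5]. Comets [6] used conditional likelihoods to prove consistency for translation invariant Gibbs specifications in spite of phase transitions. Concavity arguments for exponential families appear in Berk [4]. The passage from mixtures to consistent procedures follows Kraft [12], see also Le Cam and Schwartz [16]. To our knowledge, Theorem 2.1 and the resulting criteria are new. The main step is Lemma 2.2, which uses concavity and a zero–one law in place of a law of large numbers.

## 2 Conditioning on the tail $\sigma$-field

Let $T\in(0,\infty]$ and let $B$ be an $n$-dimensional standard Wiener process. Let $f$, $F$ and $\sigma$ be Borel functions on $[0,T)\times\mathbb R^n$ with values in $\mathbb R^n$, $\mathbb R^{n\times d}$ and $\mathbb R^{n\times n}$. We make two assumptions.

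**(A1)** The functions $f,F,\sigma$ satisfy the local Lipschitz and linear growth conditions in $x$, uniformly for $t$ in compact subsets of $[0,T)$. The matrix $\sigma$ is invertible and $\sigma^{-1}$ is locally bounded.

**(A2)** For $\theta=0$, all $0\le s<t<T$ and all $x$, the law at time $t$ of the solution started from $x$ at time $s$ is equivalent to Lebesgue measure.

By (A1), equation (1.1) has a unique strong solution for every $\theta\in\mathbb R^d$, and this solution is a Markov process. By Girsanov's theorem, (A2) extends to all $\theta$. For the same reason (A2) is automatic when $\sigma$ does not depend on $x$, as in [2].

Let $P_\theta$ be the law of the solution on $\Omega=C([0,T),\mathbb R^n)$, with coordinate process $X$. Put

$$
\mathcal F_t=\sigma(X_s:s\le t),\qquad \mathcal G_t=\sigma(X_s:t\le s<T),\qquad \mathcal T=\bigcap_{t<T}\mathcal G_t .
$$

The laws are equivalent on each $\mathcal F_t$, and (see [18, Chapter 7])

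$$
\frac{dP_\theta}{dP_0}\Big|_{\mathcal F_t}=\exp\Big\{\theta^\top U_t-\tfrac12\theta^\top Q_t\theta\Big\}, \tag{2.1}
$$

where

$$
U_t=\int_0^tF^\top(\sigma\sigma^\top)^{-1}(dX_s-f\,ds),\qquad Q_t=\int_0^tF^\top(\sigma\sigma^\top)^{-1}F\,ds .
$$

The matrix $Q_t$ is the observed information.

Let $\Theta\subset\mathbb R^d$ be $\sigma$-compact. A *tail kernel* is a family $(P_\theta^\omega)_{\theta\in\Theta,\,\omega\in\Omega}$ of probability measures on $\Omega$, Borel in $(\theta,\omega)$, such that for every $\theta$ and every Borel set $A$,

$$
P_\theta^\omega(A)=P_\theta(A\mid\mathcal T)(\omega)\qquad\text{for }P_\theta\text{-almost all }\omega .
$$

Conditional laws given a Polish-valued variable, and Radon–Nikodym derivatives, can be chosen jointly measurable in a parameter [11, Chapter 1]. We always choose them so. In particular, tail kernels exist. One takes the weak limit of $P_\theta(\cdot\mid\mathcal G_t)(\omega)$ along a sequence $t\uparrow T$, which exists almost surely by reverse martingale convergence, and uses $P_\theta$ where the limit does not exist.

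We write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The Hellinger distance $H$ is given by $H^2(\mu,\mu')=\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, so that $H^2(\mu,\mu')\le\|\mu-\mu'\|$. We use the theorem of Kabanov, Liptser and Shiryaev [23, Chapter VII, §6] in the following form.

**(KLS)** Let $R,R'$ be laws of a sequence of Polish-valued variables, equivalent on every finite initial segment. Let $K_k,K'_k$ be the conditional laws of the $k$th variable given its predecessors. Then $R\ll R'$ if and only if $\sum_kH^2(K_k,K_k')<\infty$ $R$-almost surely. If the series diverges $R$-almost surely, then $R\perp R'$, and the likelihood ratios $dR/dR'$ of the initial segments tend to $\infty$ $R$-almost surely.

For product measures the series is nonrandom, and (KLS) is Kakutani's dichotomy.

Finally, let $(M_\lambda)$ be a measurable family of laws and let $\nu$ be a prior. We call $(\xi,Y,\xi')$ a *Bayes triple* if $\xi$ has law $\nu$, $Y$ has conditional law $M_\xi$ given $\xi$, and $\xi,\xi'$ are independent and identically distributed given $Y$. Note that $(\xi',Y)$ has the same law as $(\xi,Y)$.

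**2.1 Theorem.** *Assume (A1) and (A2). For every tail kernel and every Bayes triple $(\vartheta,X,\vartheta')$ of the family $(P_\theta)_{\theta\in\Theta}$, the measures $P_\vartheta^X$ and $P_{\vartheta'}^X$ are almost surely equivalent.*

The proof rests on three lemmas. The first concerns independent observations.

**2.2 Lemma.** *Let $\Lambda\subset\mathbb R^N$ be a convex Borel set, and let $\mu_1,\mu_2,\dots$ be probability measures on Polish spaces. Let $p_k(\lambda,y)>0$ be Borel functions such that $p_k(\lambda,\cdot)$ is a probability density with respect to $\mu_k$ and $\log p_k(\cdot,y)$ is concave on $\Lambda$. Put $M_\lambda=\bigotimes_kp_k(\lambda,\cdot)\mu_k$. Then $M_\xi\sim M_{\xi'}$ almost surely for every Bayes triple $(\xi,Y,\xi')$.*

**Proof.** Let $\nu$ be the prior and write $Y=(Y_k)_{k\ge1}$. Put

$$
L_j(\lambda)=\prod_{k\le j}p_k(\lambda,Y_k),\qquad \bar L_j=\int L_j\,d\nu .
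$$

The posterior given $Y_1,\dots,Y_j$ is $\nu_j=(L_j/\bar L_j)\nu$. Let $\nu_\infty$ be the posterior given $Y$, and let $D\subset\mathbb R^N$ be its support. We identify $D$ with the countable family of indicators of the events $\{\nu_\infty(O)>0\}$, where $O$ runs over the rational open balls.

First we reduce to the case of nonrandom $D$. By Bayes' formula, $\nu_\infty$ has a positive density, proportional to $L_j$, with respect to the posterior given $(Y_k)_{k>j}$. These two measures have the same support. Hence, for every $j$, the set $D$ is almost surely a function of $(Y_k)_{k>j}$. By Kolmogorov's zero–one law, $D$ is $M_\lambda$-almost surely constant for $\nu$-almost every $\lambda$.

Thus $D$ is almost surely a function of $\xi$, and it is also a function of $Y$. By the first property, conditioning $(\xi,Y)$ on $D$ only replaces the prior by $\nu(\cdot\mid D)$. By the second, it does not change the conditional law $\nu_\infty\otimes\nu_\infty$ of $(\xi,\xi')$ given $Y$. So, conditionally on $D$, we again have a Bayes triple, and its final posterior has support $D$. We may therefore assume that $D$ is nonrandom. Then $\nu(D\cap\Lambda)=1$.

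Let $C\subset\Lambda$ be the convex hull of $D\cap\Lambda$. If $C$ is a point, there is nothing to prove. Otherwise fix $z$ in the relative interior of $C$. From now on, balls are taken in the affine hull of $C$. Choose $z_1,\dots,z_r\in D\cap\Lambda$ and $\varepsilon>0$ such that the convex hull of $z_1,\dots,z_r$ contains $B(z,2\varepsilon)$. Comparing support functions, we get

$$
B(z,\varepsilon)\subset\operatorname{conv}\{z_1',\dots,z_r'\}\qquad\text{whenever } z_i'\in B(z_i,\varepsilon),\ i=1,\dots,r. \tag{2.2}
$$

By martingale convergence, $\nu_j(B(z_i,\varepsilon))\to\nu_\infty(B(z_i,\varepsilon))>0$ almost surely. So there is a random $\delta>0$ such that $\nu_j(B(z_i,\varepsilon))>\delta$ for all $i$ and all large $j$. On the other hand, the formula for $\nu_j$ gives

$$
\nu_j\{\lambda:L_j(\lambda)\le\delta\bar L_j\}\le\delta .
$$

Hence each $B(z_i,\varepsilon)$ contains a point of $C$ at which $L_j>\delta\bar L_j$. The function $\ell_j=\log(L_j/\bar L_j)$ is concave, so (2.2) yields

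$$
\ell_j\ge\log\delta\quad\text{on }B(z,\varepsilon),\qquad\text{for all large }j. \tag{2.3}
$$

Since $z$ is nonrandom, $L_j(z)/\bar L_j$ is a nonnegative martingale under the marginal law of $Y$. Therefore $\sup_j\ell_j(z)<\infty$ almost surely. For any $x\in C$ we can write $z=\tau x+(1-\tau)x^-$ with $\tau\in(0,1)$ and $x^-\in B(z,\varepsilon)$. Concavity and (2.3) give

$$
\tau\,\ell_j(x)\le\ell_j(z)-(1-\tau)\log\delta\qquad\text{for all large }j.
$$

Consequently, on a single event of probability one, $\sup_jL_j(x)/L_j(z)<\infty$ for all $x\in C$. In particular, this holds for $x=\xi$.

If $M_\lambda$ is not equivalent to $M_z$, then $L_j(\lambda)/L_j(z)\to\infty$ $M_\lambda$-almost surely, by (KLS). Hence $M_\lambda\sim M_z$ for $\nu$-almost every $\lambda$. Both $\xi$ and $\xi'$ have law $\nu$, and the assertion follows. $\square$

Next we apply Lemma 2.2 to the bridges of the diffusion. Put

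$$
\lambda(\theta)=(\theta,\theta\theta^\top),\qquad Z_{s,t}=\big(U_t-U_s,\,-\tfrac12(Q_t-Q_s)\big),
$$

where $Z_{s,t}$ is chosen as a Borel function of the segment $X_{[s,t]}$. Let $\Gamma_0^{s,t}$ be the conditional law of $X_{[s,t]}$ given $(X_s,X_t)$ under $P_0$, and put

$$
\psi_{s,t}(\lambda)=\int e^{\langle\lambda,Z_{s,t}\rangle}\,d\Gamma_0^{s,t}\in(0,\infty].
$$

Both objects depend on the endpoints $(X_s,X_t)$, which we suppress. By (2.1), $\psi_{s,t}(\lambda(\theta))<\infty$ $P_\theta$-almost surely. By the Markov property and Bayes' formula,

$$
\Gamma_\theta^{s,t}:=\frac{e^{\langle\lambda(\theta),Z_{s,t}\rangle}}{\psi_{s,t}(\lambda(\theta))}\,\Gamma_0^{s,t} \tag{2.4}
$$

is the conditional law of $X_{[s,t]}$ given $\mathcal F_s\vee\mathcal G_t$ under $P_\theta$.

**2.3 Lemma.** *Let $0=s_0<s_1<\cdots$ be nonrandom times increasing to $T$. For every Bayes triple $(\vartheta,X,\vartheta')$,*

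$$
\sum_{k\ge1}H^2\big(\Gamma_\vartheta^{s_{k-1},s_k},\Gamma_{\vartheta'}^{s_{k-1},s_k}\big)<\infty\qquad\text{almost surely.}
$$

**Proof.** We condition on the skeleton $S=(X_{s_k})_{k\ge0}$. Given $(S,\vartheta)$, the segments $Y_k=X_{[s_{k-1},s_k]}$ are independent, with the laws (2.4). For fixed $S$, put

$$
\Lambda=\{\lambda:\psi_{s_{k-1},s_k}(\lambda)<\infty\text{ for all }k\},\qquad p_k(\lambda,\cdot)=\frac{e^{\langle\lambda,Z_{s_{k-1},s_k}\rangle}}{\psi_{s_{k-1},s_k}(\lambda)},
$$

and take $\mu_k=\Gamma_0^{s_{k-1},s_k}$. By Hölder's inequality, $\Lambda$ is convex and $\log p_k$ is concave in $\lambda$. Moreover, $\lambda(\vartheta)\in\Lambda$ almost surely.

Since $S$ is a function of $X$, the triple $(\lambda(\vartheta),(Y_k),\lambda(\vartheta'))$ is, conditionally on $S$, a Bayes triple for this product family. Lemma 2.2 and (KLS) give the assertion. $\square$

The last lemma says that, given the tail, the past is asymptotically independent of the remote future. For $0<s<t<T$ put

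$$
\varphi_\theta(s,t)=\int\big\|P_\theta(\cdot\mid\mathcal G_t)(\omega)-P_\theta^\omega\big\|_{\mathcal F_s}\,P_\theta(d\omega),
$$

where the subscript means that both measures are restricted to $\mathcal F_s$.

**2.4 Lemma.** *For all $\theta\in\Theta$ and $s\in(0,T)$ we have $\lim_{t\uparrow T}\varphi_\theta(s,t)=0$. Moreover, for $P_\theta$-almost every $\omega$, the restriction of $P_\theta^\omega$ to $\mathcal F_s$ has a strictly positive density with respect to $P_\theta$, and this density is a function of $X_s$.*

**Proof.** Fix $u\in(s,T)$. By (A2), the law of $(X_s,X_u)$ has a density $\rho>0$ with respect to the product of its marginals. By the Markov property, $\rho(X_s,X_u)$ is also the density of the law of $(X_{[0,s]},X_{[u,T)})$ with respect to the product of its marginals.

It follows that, for $t\ge u$, the densities on $\mathcal F_s$ of $P_\theta(\cdot\mid\mathcal G_t)(\omega)$ and of $P_\theta^\omega$ are $\rho_t(X_s,\omega)$ and $\rho_T(X_s,\omega)$, where

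$$
\rho_t(x,\cdot)=E_\theta\big[\rho(x,X_u)\mid\mathcal G_t\big],\qquad \rho_T(x,\omega)=\int\rho(x,X_u)\,dP_\theta^\omega>0 .
$$

For almost every $x$ we have $E_\theta\rho(x,X_u)=1$, and $\rho_t(x,\cdot)\to\rho_T(x,\cdot)$ in $L^1(P_\theta)$ by reverse martingale convergence. These $L^1$ distances are at most $2$. Integrating them over the law of $X_s$, we obtain $\varphi_\theta(s,t)\to0$. $\square$

**Proof of Theorem 2.1.** Put $R=P_\vartheta^X$, $R'=P_{\vartheta'}^X$ and $\varphi(s,t)=E\varphi_\vartheta(s,t)$. By Lemma 2.4 and dominated convergence, there are nonrandom times $0<t_0<t_1<\cdots$ increasing to $T$ such that

$$
\varphi(t_k,t_{k+1})\le2^{-k},\qquad k\ge0 .
$$

Let $R_k$ and $R'_k$ be the laws of the window $X_{[t_k,t_{k+1}]}$ under $R$ and $R'$. For $k\ge1$, let $G_k$ and $G_k'$ be the laws of the same window under the longer bridges $\Gamma_\vartheta^{t_{k-1},t_{k+2}}$ and $\Gamma_{\vartheta'}^{t_{k-1},t_{k+2}}$.

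First we show that

$$
E\|G_k-R_k\|\le5\cdot2^{-k}. \tag{2.5}
$$

Put $\zeta=(\vartheta,R)$. By the definition of a tail kernel, the conditional law of $X$ given $\zeta$ is $R$. Also, for every $t$, the variable $\zeta$ is almost surely a function of $(\vartheta,X_{[t,T)})$. Thus conditioning on $(\zeta,X_{[t,T)})$ is the same as conditioning on $(\vartheta,X_{[t,T)})$. It follows that $\varphi(s,t)$ is the expected total variation distance between the $R$-law of $(X_{[0,s]},X_{[t,T)})$ and the product of its marginals.

Consider the three blocks

$$
V_1=X_{[0,t_{k-1}]},\qquad V_2=X_{[t_k,t_{k+1}]},\qquad V_3=X_{[t_{k+2},T)} .
$$

We separate first $V_3$ from $(V_1,V_2)$, and then $V_2$ from $V_1$. This shows that the expected distance between the $R$-law of $(V_1,V_2,V_3)$ and the product of its three marginals is at most

$$
\varphi(t_{k+1},t_{k+2})+\varphi(t_{k-1},t_k)\le\tfrac52\cdot2^{-k}.
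$$

The same bound then holds for the pair $(V_1,V_3)$. Hence the joint law is within expected distance $5\cdot2^{-k}$ of the product of the laws of $V_2$ and of $(V_1,V_3)$. By (2.4), the conditional law of $V_2$ given $(\zeta,V_1,V_3)$ is $G_k$. This proves (2.5).

By (2.5), $\sum_kH^2(G_k,R_k)<\infty$ almost surely. The same holds for the primed objects, because $(\vartheta',X)$ and $(\vartheta,X)$ have the same law. Next we apply Lemma 2.3 to the three skeletons $\{0\}\cup\{t_{3j+i}:j\ge0\}$, $i=0,1,2$. Passing to marginals does not increase $H$, so we get $\sum_kH^2(G_k,G_k')<\infty$ almost surely. By the triangle inequality,

$$
\sum_kH^2(R_k,R_k')<\infty\qquad\text{almost surely.} \tag{2.6}
$$

Now fix a realization of $(\vartheta,\vartheta',R,R')$ for which (2.6) holds and the second assertion of Lemma 2.4 holds at every $t_k$, for both measures. Then $R$ and $R'$ are equivalent on every $\mathcal F_{t_k}$. Their densities with respect to the Markov laws $P_\vartheta$ and $P_{\vartheta'}$ on $\mathcal F_{t_k}$ depend only on $X_{t_k}$. Hence their conditional laws $K_k,K_k'$ of $X_{[t_k,t_{k+1}]}$ given $\mathcal F_{t_k}$ depend only on $X_{t_k}$.

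Let $m_k,m_k'$ be the laws of $X_{t_k}$ under $R,R'$, so that $R_k=m_kK_k$ and $R'_k=m_k'K_k'$. Then

$$
\int H^2(K_k,K_k')\,dR=H^2(m_kK_k,m_kK_k')\le\big(H(R_k,R_k')+H(m_k',m_k)\big)^2\le4H^2(R_k,R_k').
$$

By (2.6) and (KLS), $R\ll R'$. By symmetry, $R'\ll R$. $\square$

## 3 Consistency

Let $\chi:\Theta\to\mathbb R^m$ be continuous, the main case being $\chi(\theta)=\theta$. An estimator is a family $(\widehat\chi_t)_{t<T}$ of $\mathcal F_t$-measurable random vectors. It is *weakly consistent* if $\widehat\chi_t\to\chi(\theta)$ in $P_\theta$-probability as $t\uparrow T$, for every $\theta\in\Theta$. It is *strongly consistent* if the convergence holds $P_\theta$-almost surely for every $\theta\in\Theta$.

**3.1 Theorem.** *Assume (A1) and (A2), let $\Theta\subset\mathbb R^d$ be $\sigma$-compact, and let $\chi$ be continuous. The following are equivalent.*

*(i) There is a weakly consistent estimator of $\chi(\theta)$.*

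*(ii) There is a strongly consistent estimator of $\chi(\theta)$.*

*(iii) There is a tail kernel such that $P_\theta^\omega\perp P_{\theta'}^{\omega'}$ for all $\omega,\omega'\in\Omega$ whenever $\chi(\theta)\ne\chi(\theta')$.*

**Proof.** We add a fourth statement.

(iv) Under every prior, $\chi(\vartheta)$ is almost surely a Borel function of $X$.

Clearly (ii) implies (i). If (i) holds, then under any prior $\widehat\chi_t\to\chi(\vartheta)$ in probability, by dominated convergence. So (i) implies (iv).

Suppose (iii) holds. By Theorem 2.1, $\chi(\vartheta)=\chi(\vartheta')$ almost surely for every Bayes triple. These variables are independent and identically distributed given $X$, so their conditional law is degenerate. This is (iv).

Suppose (ii) holds. Let $g$ be the limit of the estimator along a fixed sequence $t\uparrow T$, with $g=0$ where the limit does not exist. Then $P_\theta(g=\chi(\theta))=1$ for all $\theta$. For any tail kernel, the set of pairs $(\theta,\omega)$ with $P_\theta^\omega(g=\chi(\theta))<1$ is Borel, and its section at $\theta$ is $P_\theta$-null. Replacing $P_\theta^\omega$ by $P_\theta$ on this set gives (iii).

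It remains to derive (ii) from (iv). Let $\Theta_1\subset\Theta_2\subset\cdots$ be compact sets with union $\Theta$, and fix $j$. Let $\mathcal D_t$ be the convex set of $\mathcal F_t$-measurable maps into the convex hull of $\chi(\Theta_j)$. For $\delta\in\mathcal D_t$ and a prior $\pi$ on $\Theta_j$, put

$$
r(\pi,\delta)=\int E_\theta|\delta-\chi(\theta)|^2\,\pi(d\theta),\qquad r_t(\pi)=\inf_{\delta\in\mathcal D_t}r(\pi,\delta).
$$

By (2.1) and Scheffé's lemma, the integrand is continuous in $\theta$. Thus $r$ is continuous and affine in $\pi$ on the weakly compact set of priors, and it is convex in $\delta$.

The functions $r_t$ are upper semicontinuous and decrease in $t$. Taking $\delta=E[\chi(\vartheta)\mid\mathcal F_t]$ and using (iv), we see that $r_t(\pi)\to0$ for each $\pi$. By Dini's theorem, $\max_\pi r_t(\pi)\to0$. The minimax theorem of Fan [9] applies to a function with the stated continuity and convexity properties, and gives

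$$
\inf_{\delta\in\mathcal D_t}\max_\pi r(\pi,\delta)=\max_\pi r_t(\pi).
$$

Hence there are times $u_1<u_2<\cdots$ increasing to $T$, and $\mathcal F_{u_j}$-measurable maps $\delta_j$, such that

$$
\sup_{\theta\in\Theta_j}E_\theta|\delta_j-\chi(\theta)|^2\le2^{-j}.
$$

Put $\widehat\chi_t=\delta_j$ for $u_j\le t<u_{j+1}$, and $\widehat\chi_t=0$ for $t<u_1$. Every $\theta$ lies in $\Theta_j$ for all large $j$, so $\sum_j|\delta_j-\chi(\theta)|^2<\infty$ $P_\theta$-almost surely. This proves (ii). $\square$

In view of Theorem 3.1, we simply say that a consistent estimator exists. When the tail carries no continuous randomness, the criterion involves only the observed information.

**3.2 Corollary.** *In the setting of Theorem 3.1, suppose that $\mathcal T$ is purely atomic, for instance trivial, under every $P_\theta$, $\theta\in\Theta$. Then $\chi(\theta)$ has a consistent estimator if and only if*

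$$
P_\theta\Big(\lim_{t\uparrow T}(\theta'-\theta)^\top Q_t(\theta'-\theta)=\infty\Big)=1\qquad\text{for all }\theta,\theta'\in\Theta\text{ with }\chi(\theta)\ne\chi(\theta'). \tag{3.1}
$$

**Proof.** Under $P_\theta$, the likelihood ratio of $P_{\theta'}$ is the stochastic exponential of a continuous local martingale with quadratic variation $(\theta'-\theta)^\top Q_t(\theta'-\theta)$. Up to a null set, it tends to zero exactly where this variation diverges. So (3.1) says that $P_\theta\perp P_{\theta'}$ whenever $\chi(\theta)\neq\chi(\theta')$, which is necessary for consistency.

Conversely, atomicity gives $P_\theta^\omega\ll P_\theta$ for $P_\theta$-almost every $\omega$. We replace $P_\theta^\omega$ by $P_\theta$ on the Borel set of pairs $(\theta,\omega)$ where this fails. Under (3.1), the new kernel satisfies (iii). $\square$

The next corollary gives a condition on the coefficients. For a scalar linear drift with slope $l_\theta$, condition (3.2) is the negation of the integrability condition in the Cauchy limit theorem [2, Theorem 2.8].

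**3.3 Corollary.** *Assume (A1), with $\sigma(t,x)$ equal to a scalar $\sigma(t)$ times the identity matrix. Let $\Theta$ be $\sigma$-compact and $\chi$ continuous, and write $f_\theta=f+F\theta$. Suppose that for every $\theta\in\Theta$ there is a locally bounded Borel function $l_\theta$ such that, for all $t,x,x'$,*

$$
\langle x-x',f_\theta(t,x)-f_\theta(t,x')\rangle\le l_\theta(t)|x-x'|^2,
$$

*and*

$$
\int_0^T\sigma(t)^2\exp\Big\{-2\int_0^tl_\theta(s)\,ds\Big\}\,dt=\infty. \tag{3.2}
$$

*Then $\chi(\theta)$ has a consistent estimator if and only if (3.1) holds.*

**Proof.** Start two solutions from $x$ and $x'$ at time $s$, and couple them by reflection, as in Lindvall and Rogers [17]. Until they meet, their distance satisfies $d\Delta_t\le l_\theta(t)\Delta_t\,dt+2\sigma(t)\,dW_t$, with a scalar Wiener process $W$. Thus $\Delta_t\exp\{-\int_0^tl_\theta\}$ is bounded above by a continuous martingale whose quadratic variation diverges, by (3.2). This martingale hits zero, so the solutions meet before $T$. We let them coincide afterwards.

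The probability of an event $A\in\mathcal T$ therefore does not depend on the position at time $s$. Hence $A$ is independent of every $\mathcal F_s$, and $P_\theta(A)\in\{0,1\}$. Corollary 3.2 applies. $\square$

For example, consider the multiparameter version $dY_t=\sum_j\theta_jb_j(t)a_j(Y_t)\,dt+\sigma(t)\,dB_t$ of the equation in [2], with Lipschitz $a_j$ and continuous $b_j$ and $\sigma>0$. Corollary 3.3 applies whenever $\int_0^T\sigma^2=\infty$ and the drift is nonincreasing in the state for each $\theta\in\Theta$. The relative growth of the functions $b_j$ plays no role.

## 4 The Hull–White model

Let $b$, $h$, $\sigma>0$ and $1/\sigma$ be locally bounded Borel functions on $[0,T)$. For $(\alpha,\beta)\in\Theta=\mathbb R^2$, let $P_{\alpha,\beta}$ be the law of

$$
dX_t=\big(\alpha b(t)X_t+\beta h(t)\big)\,dt+\sigma(t)\,dB_t,\qquad X_0=0. \tag{4.1}
$$

Conditions (A1) and (A2) hold. Let $\mathcal H$ be the space of Borel functions $g$ with $\int_0^Tg^2/\sigma^2<\infty$, and put

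$$
\Sigma(t)=\int_0^t\sigma^2,\qquad\Phi_\alpha(t)=\exp\Big\{\alpha\int_0^tb\Big\},\qquad q_\alpha(t)=\int_t^T\sigma^2\Phi_\alpha^{-2}.
$$

Let $\mathcal C=\{\alpha:q_\alpha(0)<\infty\}$. These are the parameters satisfying the integrability condition of [2, Theorem 2.8]. For $\alpha\in\mathcal C$ put

$$
w_\alpha=\Phi_\alpha^2q_\alpha,\qquad\kappa_\alpha=\sigma^2/w_\alpha=-\dot q_\alpha/q_\alpha .
$$

We work under the condition

$$
\int_0^T\frac{b(t)^2}{\sigma(t)^2}\min\big\{\Sigma(t),\,\Sigma(T)-\Sigma(t)\big\}\,dt=\infty. \tag{4.2}
$$

We call $\alpha$ *resonant* if $\alpha\in\mathcal C$ and there are $\gamma,c\in\mathbb R$ such that

$$
\int_0^T\frac{(\gamma b-\kappa_\alpha)^2}{\kappa_\alpha}\,dt<\infty \tag{4.3}
$$

and

$$
b\,\Phi_\alpha-ch\in\mathcal H. \tag{4.4}
$$

**4.1 Theorem.** *Consider the model (4.1), and suppose that (4.2) holds.*

*(a) The parameter $\alpha$ has a consistent estimator if and only if no real number is resonant.*

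*(b) The pair $(\alpha,\beta)$ has a consistent estimator if and only if no real number is resonant and $h\notin\mathcal H$.*

*If instead (4.2) fails and $\Sigma(T)=\infty$, then $\alpha$ has no consistent estimator.*

We use the Gaussian dichotomy of Hájek [10]: two Gaussian laws are equivalent if their relative entropy is finite, and singular otherwise. Let $R,R'$ be the laws of diffusions started at $0$, with diffusion coefficient $\sigma$ and drifts $A(t)x+G(t)$ and $A'(t)x+G'(t)$, all coefficients being locally bounded. Let $\mu$ and $v$ be the mean and variance functions under $R$. Computing the entropy by Girsanov's formula, we find that $R\sim R'$ if

$$
\int_0^T\frac{(A-A')^2v+(\dot\mu-A'\mu-G')^2}{\sigma^2}\,dt<\infty, \tag{4.5}
$$

and $R\perp R'$ otherwise.

Let $m=m_{\alpha,\beta}$ and $v_\alpha$ be the mean and variance functions of (4.1). We need the following lemma.

**4.2 Lemma.** *Under (4.2), we have $\int_0^Tb^2v_\alpha/\sigma^2=\infty$ for all $\alpha$, and $\int_0^Tb^2/\kappa_\alpha=\infty$ for all $\alpha\in\mathcal C$.*

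**Proof.** If the first integral were finite, (4.5) would give $P_{0,0}\sim P_{\alpha,0}\sim P_{1,0}$. Applying (4.5) again, we would get $\int_0^Tb^2\Sigma/\sigma^2<\infty$, contrary to (4.2).

Suppose that the second integral, which equals $\int_0^Tb^2w_\alpha/\sigma^2$, is finite. Then $p=2\alpha^2b^2w_\alpha/\sigma^2$ is integrable, and

$$
\dot w_\alpha=2\alpha bw_\alpha-\sigma^2\le p\,w_\alpha-\tfrac12\sigma^2 .
$$

Multiply by $\exp\{-\int_0^tp\}$ and integrate from $t$ towards $T$. Since $w_\alpha>0$, this gives

$$
w_\alpha(t)\ge\tfrac12\exp\Big\{-\int_0^Tp\Big\}\big(\Sigma(T)-\Sigma(t)\big).
$$

So the integral in (4.2) is finite, a contradiction. $\square$

**Proof of Theorem 4.1.** If $\Sigma(T)=\infty$ and (4.2) fails, then $P_{0,0}\sim P_{1,0}$ by (4.5). This proves the last assertion. From now on we assume (4.2).

*The tail kernel.* The process $M_t=(X_t-m(t))/\Phi_\alpha(t)$ is a Wiener process run with the clock $\int_0^t\sigma^2\Phi_\alpha^{-2}$. If $\alpha\notin\mathcal C$, this clock is unbounded. Then the tail is trivial, and we take $P_{\alpha,\beta}$ itself as the conditioned law.

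If $\alpha\in\mathcal C$, then $M_t$ converges to a variable $\eta$ with law $\mathcal N(0,q_\alpha(0))$. Given $\mathcal G_t$, the past of $M$ is a time-changed Wiener bridge to $M_t$. Letting $t\uparrow T$, we see that conditioning on $\mathcal T$ amounts to conditioning on $\eta$. Given $\eta=y$, the process $X$ has the law $R_{\alpha,\beta}^y$ of

$$
dX_t=\big(\alpha bX_t+\beta h+\kappa_\alpha(m+y\Phi_\alpha-X_t)\big)\,dt+\sigma\,d\widetilde B_t, \tag{4.6}
$$

where $\widetilde B$ is a Wiener process. Its mean and variance functions are

$$
\mu=m+y\,\Phi_\alpha\Big(1-\frac{q_\alpha}{q_\alpha(0)}\Big),\qquad v=w_\alpha\Big(1-\frac{q_\alpha}{q_\alpha(0)}\Big). \tag{4.7}
$$

In particular, $v/w_\alpha\to1$ as $t\uparrow T$. We now compare conditioned laws.

*Two distinct values outside $\mathcal C$.* The corresponding laws are singular, by (4.5) and Lemma 4.2.

*Two distinct values $\alpha,\alpha'\in\mathcal C$.* Suppose that $R_{\alpha,\beta}^y\sim R_{\alpha',\beta'}^{y'}$. Write $\kappa=\kappa_\alpha$, $\kappa'=\kappa_{\alpha'}$ and $\delta=(\alpha-\alpha')b+\kappa'-\kappa$. By (4.5)–(4.7), $\int_0^T\delta^2/\kappa<\infty$.

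The function $z=\log(w_\alpha/w_{\alpha'})=\log(\kappa'/\kappa)$ satisfies $\dot z=2\delta-(\kappa'-\kappa)$. Hence

$$
\frac d{dt}(e^z-1-z)=\frac{2\delta(\kappa'-\kappa)-(\kappa'-\kappa)^2}{\kappa}\le\frac{2\delta^2}{\kappa}-\frac{(\kappa'-\kappa)^2}{2\kappa}.
$$

As $e^z-1-z\ge0$, we obtain $\int_0^T(\kappa'-\kappa)^2/\kappa<\infty$. Then $\int_0^Tb^2/\kappa<\infty$, contrary to Lemma 4.2. So these conditioned laws are always singular.

*A conditioned and an unconditioned law.* Let $\alpha\in\mathcal C$ and $(\alpha',\beta')\in\mathbb R^2$, and put $\gamma=\alpha-\alpha'$. By (4.5), $R_{\alpha,\beta}^y\sim P_{\alpha',\beta'}$ if and only if (4.3) holds and $\dot\mu-\alpha'b\mu-\beta'h\in\mathcal H$. By (4.7),

$$
\dot\mu-\alpha'b\mu-\beta'h=\gamma bm+y\gamma b\Phi_\alpha+(\beta-\beta')h-\frac{y}{q_\alpha(0)}(\gamma b-\kappa_\alpha)\Phi_\alpha q_\alpha .
$$

Under (4.3) the last term lies in $\mathcal H$, because $\Phi_\alpha^2q_\alpha^2/\sigma^2=q_\alpha/\kappa_\alpha\le q_\alpha(0)/\kappa_\alpha$. So equivalence holds if and only if (4.3) holds and

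$$
\gamma bm+y\gamma b\Phi_\alpha+(\beta-\beta')h\in\mathcal H. \tag{4.8}
$$

By Lemma 4.2, at most one $\gamma$ satisfies (4.3). This $\gamma$ is nonzero, since $\int_0^T\kappa_\alpha=\infty$.

*Proof of (a).* Suppose that $\alpha$ is resonant. Taking $\beta=0$, so that $m=0$, we get from (4.8)

$$
R_{\alpha,0}^y\sim P_{\alpha-\gamma,\,\gamma cy}\qquad\text{for all }y\in\mathbb R.
$$

A weakly consistent estimator would tend to $\alpha-\gamma$ in probability under every $R_{\alpha,0}^y$, and hence under their mixture $P_{\alpha,0}$. This is impossible.

Suppose that no real number is resonant. For $\alpha\in\mathcal C$, call $y$ *exceptional* for $(\alpha,\beta)$ if $R_{\alpha,\beta}^y$ is equivalent to some $P_{\alpha',\beta'}$. If there were two exceptional values, subtracting the two relations (4.8) would give (4.4), and $\alpha$ would be resonant. So there is at most one.

The exceptional triples $(\alpha,\beta,y)$ form a Borel set. Indeed, let $J_t$ be the integral in (4.5) for this pair of laws, taken over $[0,t]$. It is continuous in $(\alpha',\beta')$ and nondecreasing in $t$. By compactness, $y$ is exceptional exactly when $\sup_t\min_{|(\alpha',\beta')|\le N}J_t\le N$ for some integer $N$.

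We may therefore modify the tail kernel by replacing an exceptional $y$ with $y+1$. By the three comparisons above, the new kernel satisfies (iii) of Theorem 3.1 with $\chi(\alpha,\beta)=\alpha$. This proves (a).

*Proof of (b).* If $h\in\mathcal H$, then $P_{\alpha,\beta}\sim P_{\alpha,\beta'}$ for all $\beta,\beta'$, and $\beta$ has no consistent estimator. Let $h\notin\mathcal H$, so that $P_{\alpha,\beta}\perp P_{\alpha,\beta'}$ for $\beta\ne\beta'$. In view of the proof of (a), it remains to show that $R_{\alpha,\beta}^y\perp R_{\alpha,\beta'}^{y'}$ for $\alpha\in\mathcal C$ and $\beta\ne\beta'$.

By (4.6), the difference of the two drifts is nonrandom, and for fixed $\alpha$ it depends only on $\beta-\beta'$ and $y-y'$. If the laws were equivalent, then $R_{\alpha,\beta}^{y+u}\sim R_{\alpha,\beta'}^{y'+u}$ for all $u\in\mathbb R$. Integrating over $u$ would give $P_{\alpha,\beta}\sim P_{\alpha,\beta'}$, a contradiction. $\square$

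The case in which $\Sigma(T)<\infty$ and (4.2) fails is covered by Theorem 3.1, but we do not give an integral test for it.

**4.3 Remark.** Suppose that $\int_0^T|b|=\infty$ and that

$$
\frac{b(t)}{\sigma(t)^2}\exp\Big\{2\alpha_0\int_0^tb\Big\}=C\ne0,\qquad t\in[0,T).
$$

This is the exact form of the condition under which [2, Theorem 2.5] gives a Dickey–Fuller limit at $\alpha_0$. The family was studied further in [3]. It contains the Ornstein–Uhlenbeck process and the $\alpha$-Wiener bridges of [19].

Direct integration shows that (4.2) holds, that $\mathcal C=\{\alpha:(\alpha-\alpha_0)C>0\}$, and that $\kappa_\alpha=2(\alpha-\alpha_0)b$. So (4.3) holds for every $\alpha\in\mathcal C$, and resonance reduces to (4.4). A resonant $\alpha$ is confused with $2\alpha_0-\alpha$, its mirror image in the Dickey–Fuller point.

For $b=\sigma=1$ and $T=\infty$ we conclude that $(\alpha,\beta)$ has a consistent estimator if and only if

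$$
\int_0^\infty\big(h(t)-ce^{at}\big)^2\,dt=\infty\qquad\text{for all }c\in\mathbb R,\ a>0 .
$$

By (4.5), pairwise singularity requires this only for $c=0$.

In the next remark we show that the estimator in Corollary 3.2 cannot in general be the MLE.

**4.4 Remark.** Let $\sigma=1$ and $T=\infty$. Let $b$ be the indicator function of $\bigcup_k[s_k,t_k)$, where $0=s_1<t_1<s_2<\cdots$, and put $h(t)=b(t)e^t$. We choose the times inductively.

Given $s_k$, consider first the model with $t_k=\infty$, under $P_{1,0}$. By (4.6), conditionally on $\eta$,

$$
dX_t=(-bX_t+\xi h)\,dt+d\widetilde B_t,\qquad t\ge s_k,
$$

where $\xi$ is a constant multiple of $\eta$. We use this equation to define $\widetilde B$ on $[0,s_k]$ as well. After time $s_k$, the process $V_t=X_t-\xi e^t/2$ solves $dV_t=-V_t\,dt+d\widetilde B_t$. Since $bX=bV+\xi h/2$, the MLE satisfies

$$
\widehat\alpha_t+1=\frac{\int_0^tbV\,d\widetilde B-A_tN_t}{\int_0^tb^2V^2\,ds-A_t^2},\qquad A_t=\frac{\int_0^tbVh\,ds}{(\int_0^th^2)^{1/2}},\qquad N_t=\frac{\int_0^th\,d\widetilde B}{(\int_0^th^2)^{1/2}} .
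$$

Here $A_t$, $N_t$ and $t^{-1/2}\int_0^tbV\,d\widetilde B$ are bounded in probability, while $t^{-1}\int_0^tb^2V^2\,ds\to1/2$. Hence $\widehat\alpha_t\to-1$ in probability.

We can therefore choose a finite $t_k\ge s_k+1$ with $P_{1,0}(\widehat\alpha_{t_k}<0)>1-1/k$. Later choices do not affect this probability. Then we put $s_{k+1}=t_k+e^{2kt_k}$.

In the resulting model, the long gaps give $q_\alpha(0)=\infty$ for every $\alpha$, so all tails are trivial. Also, (4.2) holds and $h\notin\mathcal H$. By Theorem 4.1 a strongly consistent estimator of $(\alpha,\beta)$ exists, whereas the MLE is not weakly consistent at $(1,0)$.

**4.5 Remark.** The obstruction in Theorem 3.1 also occurs with constant coefficients. Consider $dX_t=AX_t\,dt+dB_t$, $t\ge0$, in $\mathbb R^2$, with $X_0=0$ and an unrestricted matrix $A$. For $y\in\mathbb R^2$, let $R^y$ be the law of the diffusion with drift $-x+2ye^t$.

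By (1.2), the law for $A=I$ is the mixture of the $R^y$ with $y\sim\mathcal N(0,I/2)$. For a unit vector $u$, the law for $A=2uu^\top-I$ is the mixture of the $R^{ru}$ with $r\sim\mathcal N(0,1/2)$. If $u$ is uniform on the circle, then $ru$ has a positive density in the plane. So the average of the latter laws is equivalent to the law for $A=I$. The trace is $2$ in the first case and $0$ in the second.

Thus even $\operatorname{tr}A$ has no consistent estimator on the whole parameter space. In this continuous time model, the failure at a repeated explosive root, known for least squares in discrete time [21, 22], cannot be repaired without losing consistency at other parameter values.
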